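# Average Margin Bounds with Lookahead

Claude

*Autonomous unpublished manuscript*

## Abstract

On any $T$ examples with instances in the Euclidean unit ball of $\mathcal R^n$, the margins of a unit vector on the Perceptron's mistakes add up to at most $\sqrt T$. This follows from the average margin bound of Gentile and Warmuth. We determine how much can be gained when the algorithm sees $k$ instances in advance, but not their labels. For all $n\ge2$ and $1\le k\le T$, the minimax total margin is $\Theta(\sqrt T\min\{1,(n/k)^{1/6}\})$, with absolute constants. In particular, it is $\Theta(n^{1/6}T^{1/3})$ when the whole instance sequence is known and $T\ge n$. The lower bound holds for randomized algorithms on sequences fixed in advance. The upper bound is attained by a deterministic algorithm, which we do not claim to be efficient. Its analysis rests on a cube-root inequality for the linear hinge loss of a martingale. In the setting of Winnow, with $n\ge4$, we obtain the same rate up to a factor $O(\sqrt{\ln n})$.

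## 1 Introduction

The Perceptron algorithm remembers a single vector. On examples $(x_t,y_t)\in\mathcal R^n\times\{-1,+1\}$ it predicts $\hat y_t=\sigma(s_{t-1}\cdot x_t)$, where $\sigma$ is the sign function with $\sigma(0)=+1$, and

$$s_t=\sum_{i\le t}\tfrac12(y_i-\hat y_i)\,x_i. \tag{1}$$

The vector (1) makes sense for any classification algorithm. If $\mathcal M$ is the set of mistaken trials, then $s_T=\sum_{t\in\mathcal M}y_tx_t$. Gentile and Warmuth [GW98] call $\hat\gamma_{u,\mathcal M}=u\cdot s_T/|\mathcal M|$ the *average margin* of $u$. For $\|x_t\|_2\le1$ they show that the Perceptron satisfies $|\mathcal M|\le(\|u\|_2/\hat\gamma_{u,\mathcal M})^2$ whenever $\hat\gamma_{u,\mathcal M}>0$, whether or not the examples are separable. Equivalently, the *total margin* of every unit vector $u$ obeys

$$|\mathcal M|\,\hat\gamma_{u,\mathcal M}=u\cdot s_T\le\sqrt{|\mathcal M|}\le\sqrt T. \tag{2}$$

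A small total margin means that the mistakes have little linear pattern. It also gives mistake bounds of the kind surveyed in [MR13], through $|\mathcal M|\le\sum_t\max\{0,1-y_tu\cdot x_t\}+u\cdot s_T$.

For $n\ge2$ no deterministic on-line algorithm can improve (2). As in Spencer's balancing games [Spe77], an adversary presents a unit instance orthogonal to $s_{t-1}$ and contradicts the prediction. But this adversary chooses each instance at the last moment. What if it has to commit to its instances earlier?

We say that an algorithm has *lookahead* $k$ if $\hat y_t$ may depend on the labels $y_1,\dots,y_{t-1}$ and on the instances $x_i$ with $i<t+k$. Thus $k=1$ is the on-line model and $k=T$ is the transductive model of [BKM97]. Let

$$V(n,T,k)=\inf_{\text{algorithms}}\ \sup_{\text{sequences}}\ \mathrm E\,\|s_T\|_2 ,$$

where the algorithms have lookahead $k$ and may be randomized, and the sequences consist of $T$ examples with $\|x_t\|_2\le1$. Our main result is that, for all $n\ge2$ and $1\le k\le T$,

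$$\frac1{200}\sqrt T\,\min\Big\{1,\Big(\frac nk\Big)^{1/6}\Big\}\ \le\ V(n,T,k)\ \le\ 2\sqrt T\,\min\Big\{1,\Big(\frac nk\Big)^{1/6}\Big\}. \tag{3}$$

So lookahead up to the dimension gains at most a constant factor. With full lookahead the exponent of $T$ drops from $1/2$ to $1/3$, and no further, in every fixed dimension $n\ge2$. We also show that the bound $\sqrt{|\mathcal M|}$ in (2) remains optimal for deterministic transductive algorithms. However, forcing it within a constant factor with $m$ mistakes takes $\Theta(m+m^{3/2}/\sqrt n)$ instances.

The quantity $s_T$ has been studied under other names. When predictions in $[-1,1]$ are allowed, $\|s_T\|_2$ is the multiaccuracy error [HKRR18] for linear tests. Vovk's on-line forecaster keeps it below $\sqrt T/2$ [Vov07].¹ The rate (3) holds for this problem as well. For instances from a fixed finite set, $s_T$ can be kept bounded [BL70, Bár79, C+26], but those bounds depend on the size or the conditioning of the set. Work on transductive classification, such as [BKM97, CHMS25], bounds the number of mistakes rather than their margin. We know of no earlier $o(\sqrt T)$ bound on $\|s_T\|_2$ that holds uniformly over known instance sequences, even in the plane.

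It is instructive to compare the problem with vector balancing. The prediction chooses the sign of the step $\pm x_t$, and the label then decides whether the step is taken. If every step were taken, knowing the sequence would give a bound depending on $n$ alone [BG81]. Randomization would then give an at most logarithmic dependence on $T$ without any lookahead [KRR24]. The lower bound in (3) rules out both once steps can be cancelled.

Our upper bound uses the linear hinge loss of [GW98] in a new role. We bound the total margin by the linear hinge loss that a martingale of comparison vectors can suffer against its own previous value. Defining a potential as a supremum over martingales follows the Burkholder method (see [FRS18]). In one dimension, our estimate of this loss is a variant of the comparison between spread and second moment that Paterson, Peres, Thorup, Winkler and Zwick used to bound the overhang of a stack of blocks [PPTWZ09, Lemmas 5.2 and 5.10]. The main new step is the passage to $\mathcal R^n$. We couple the martingale with a Gaussian vector and improve the coupling along one instance at a time. This gives the optimal dependence on $n$.

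## 2 Preliminaries and the hinge loss of a martingale

All our martingales live on finite probability spaces and have a constant first term. The linear hinge loss with threshold zero [GW98] is

$$\mathrm{HL}(\hat a,a)=\tfrac12(\sigma(\hat a)-\sigma(a))\,\hat a .$$

If $\mathrm E[a_1\mid a_0]=a_0$, then $\mathrm E[\sigma(a_0)a_1]=\mathrm E|a_0|$, and hence

$$2\,\mathrm E\,\mathrm{HL}(a_1,a_0)=\mathrm E|a_1|-\mathrm E|a_0|. \tag{4}$$

Let $\rho$ be a probability density on $\mathcal R^n$ with a finite first moment. We measure how widely a finitely valued random vector $u$ is spread by

$$F_\rho(u)=\sup\mathrm E[u\cdot g],$$

where the supremum is over all couplings of $u$ with a vector $g$ of density $\rho$. This depends only on the law of $u$. The first lemma says that a martingale step with a large hinge loss must increase the variance or the spread substantially.

**Lemma 1** *Let $a_0,a_1$ be finitely valued real random variables with $\mathrm E[a_1\mid a_0]=a_0$. Let $\nu$ be a density on $\mathcal R$ with a finite first moment and $\nu\le m$ almost everywhere. Then $F_\nu(a_1)\ge F_\nu(a_0)$ and*

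$$\big(\mathrm E|a_1|-\mathrm E|a_0|\big)^3\le4m\;\mathrm E(a_1-a_0)^2\,\big(F_\nu(a_1)-F_\nu(a_0)\big).$$

*Proof.* Let $Q_i$ be the nonincreasing rearrangement of $a_i$ on $(0,1)$. Put $L_i(p)=\int_0^pQ_i$ and $C_i(r)=\mathrm E(a_i-r)_+$. Each $L_i$ is concave and piecewise linear, and

$$C_i(r)=\max_{0\le p\le1}(L_i(p)-rp),\qquad L_i(p)=\inf_r\,(C_i(r)+rp).$$

Jensen's inequality gives $C_1\ge C_0$, so $L_1\ge L_0$. The two functions $L_i$ agree at $p=0$ and $p=1$. Since the means are equal,

$$\int_{\mathcal R}(C_1-C_0)\,dr=\tfrac12(\mathrm Ea_1^2-\mathrm Ea_0^2)=\tfrac12\mathrm E(a_1-a_0)^2. \tag{5}$$

Let $G$ be the nonincreasing rearrangement of a variable with density $\nu$. By the rearrangement inequality, $F_\nu(a_i)=\int_0^1Q_iG$. The bound $\nu\le m$ gives $G(p)-G(p')\ge(p'-p)/m$ for $p<p'$. Integrating by parts,

$$F_\nu(a_1)-F_\nu(a_0)=\int_0^1(L_1-L_0)\,d(-G)\ \ge\ \frac1m\int_0^1(L_1-L_0)\,dp\ \ge\ 0. \tag{6}$$

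The boundary terms vanish because $L_1-L_0=O(\min\{p,1-p\})$ and $G$ is monotone and integrable.

Put $h=C_0(0)=\max L_0$ and $\epsilon=C_1(0)-h=\frac12(\mathrm E|a_1|-\mathrm E|a_0|)$. We may assume $\epsilon>0$. Let $L_1$ attain its maximum $h+\epsilon$ at $p^*$. Since $L_1\le h$ at both endpoints, there are $\alpha,\beta>0$ with $L_1(p^*-\alpha)=L_1(p^*+\beta)=h$. By concavity,

$$\int_0^1(L_1-L_0)\,dp\ge\frac\epsilon2(\alpha+\beta). \tag{7}$$

For $0\le r\le\epsilon/\alpha$, consider the line of slope $r$ through $(p^*-\alpha,h)$. To the right of this point it lies above $L_0$ because $L_0\le h$. To the left it lies above $L_0$ because $L_0\le L_1$ and $L_1$ is concave. Thus $C_0(r)\le h-r(p^*-\alpha)$. Since $C_1(r)\ge h+\epsilon-rp^*$, we get $C_1(r)-C_0(r)\ge\epsilon-\alpha r$. The same argument at $p^*+\beta$ gives $C_1(r)-C_0(r)\ge\epsilon-\beta|r|$ for $-\epsilon/\beta\le r\le0$. Therefore

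$$\int_{\mathcal R}(C_1-C_0)\,dr\ge\frac{\epsilon^2}2\Big(\frac1\alpha+\frac1\beta\Big). \tag{8}$$

The right-hand sides of (7) and (8) have product at least $\epsilon^3$. Now apply (5) and (6). $\square$

In $\mathcal R^n$ the height $m$ is replaced by

$$\tau_\rho(x)=\|x\|_2\int_{x^\perp}\operatorname*{ess\,sup}_{r\in\mathcal R}\rho(z+rx)\,dz,\qquad\tau_\rho(0)=0 .$$

We only use densities for which $\tau_\rho$ is finite. Suppose that $\rho$ is continuously differentiable and vanishes at infinity. Its maximum on a line is then at most half its variation on that line, so

$$\tau_\rho(x)\le\tfrac12\int_{\mathcal R^n}|x\cdot\nabla\rho|. \tag{9}$$

**Lemma 2** *Let $u,v$ be finitely valued random vectors with $\mathrm E[v\mid u]=u$, and let $x\in\mathcal R^n$ be non-random. Then $F_\rho(v)\ge F_\rho(u)$ and*

$$\big(\mathrm E|v\cdot x|-\mathrm E|u\cdot x|\big)^3\le4\,\tau_\rho(x)\;\mathrm E((v-u)\cdot x)^2\,\big(F_\rho(v)-F_\rho(u)\big).$$

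*Proof.* Both sides are homogeneous of degree three in $x$, so assume $\|x\|_2=1$. Fix $\delta>0$ and a coupling with $\mathrm E[u\cdot g]\ge F_\rho(u)-\delta$. Draw $v$ from its conditional law given $u$, conditionally independently of $g$. Then $\mathrm E[v\mid u,g]=u$.

Write $g=z+\xi x$ with $z\perp x$, and condition on $z$. The pair $a_0=u\cdot x$, $a_1=v\cdot x$ is still a martingale step. The variable $\xi$ has a conditional density $\nu_z$, whose essential supremum $m(z)$ satisfies $\mathrm E\,m(z)\le\tau_\rho(x)$. Define

$$\ell(z)=\mathrm E\big[|a_1|-|a_0|\,\big|\,z\big],\quad q(z)=\mathrm E\big[(a_1-a_0)^2\,\big|\,z\big],\quad D(z)=F_{\nu_z}(a_1)-F_{\nu_z}(a_0),$$

where $F_{\nu_z}$ is applied to the conditional laws. By Lemma 1, almost surely $D(z)\ge0$ and $\ell(z)^3\le4m(z)q(z)D(z)$.

Now build a coupling for $v$. Keep the joint law of $(v,z)$. Replace $\xi$ by a variable $\xi'$ that, given $z$, has density $\nu_z$ and is monotonically coupled with $a_1$. This is done by the conditional quantile transform, with ties broken by an independent uniform variable. The vector $z+\xi'x$ again has density $\rho$, and so

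$$F_\rho(v)\ge\mathrm E[v\cdot z]+\mathrm E\,F_{\nu_z}(a_1).$$

On the other hand,

$$F_\rho(u)-\delta\le\mathrm E[u\cdot z]+\mathrm E[a_0\xi]\le\mathrm E[u\cdot z]+\mathrm E\,F_{\nu_z}(a_0).$$

Since $\mathrm E[v\cdot z]=\mathrm E[u\cdot z]$, we obtain $0\le\mathrm E\,D(z)\le F_\rho(v)-F_\rho(u)+\delta$. Hölder's inequality gives

$$(\mathrm E\,\ell(z))^3\le4\;\mathrm E\,m(z)\;\mathrm E\,q(z)\;\mathrm E\,D(z).$$

Let $\delta\to0$. $\square$

The functional $F_\rho$ does not depend on $x$. Its increments therefore telescope even when the instance changes at every step. Taking cube roots in Lemma 2, summing with Hölder's inequality, and using (4), we arrive at the following theorem.

**Theorem 3** *For every martingale $u_0,\dots,u_k$ in $\mathcal R^n$ and all non-random $x_1,\dots,x_k$,*

$$\Big(2\sum_{t=1}^k\mathrm E\,\mathrm{HL}(u_t\cdot x_t,\,u_{t-1}\cdot x_t)\Big)^3\le4\Big(\sum_{t=1}^k\tau_\rho(x_t)\Big)\Big(\sum_{t=1}^k\mathrm E((u_t-u_{t-1})\cdot x_t)^2\Big)\big(F_\rho(u_k)-F_\rho(u_0)\big).\ \square$$

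## 3 The algorithm

Let $\|\cdot\|$ be a norm on $\mathcal R^n$ with dual norm $\|\cdot\|_*$, and assume $\|x_t\|\le1$. The algorithm is specified by a convex weight domain $\mathcal W$, a learning rate $\eta>0$ and a potential $P:\mathcal W\to[0,\infty)$. We assume that $P$ is strongly convex, in the sense that

$$\mathrm E\,P(v)-P(\mathrm Ev)\ge\tfrac12\,\mathrm E\|v-\mathrm Ev\|_*^2 \tag{10}$$

for every finitely valued random $v\in\mathcal W$. The Perceptron's potential $\frac12\|u\|_2^2$ satisfies (10) for the Euclidean norm. Normalized Winnow uses the relative entropy to a positive start vector $w_1$ on the probability simplex. By Pinsker's inequality, this satisfies (10) with $\|\cdot\|=\|\cdot\|_\infty$.

We split the trials into blocks of length $k$, padding the last block with zero instances. With lookahead $k$, all instances of a block are known when it begins. Number them $x_1,\dots,x_k$. The *value at $s$* of a martingale $u_t,\dots,u_k$ in $\mathcal W$ is

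$$u_t\cdot s+2\sum_{i=t+1}^k\mathrm E\,\mathrm{HL}(u_i\cdot x_i,\,u_{i-1}\cdot x_i)-\frac1\eta\,\mathrm E\,P(u_k).$$

Let $\Phi_t(s)$ be the supremum of these values. The last of these functions is the same in every block:

$$\Phi_k(s)=\Phi(s):=\sup_{u\in\mathcal W}\big(u\cdot s-P(u)/\eta\big).$$

The next table compares our algorithm with the Perceptron. The vector $s_0$ is carried over from the previous block, and is zero in the first block.

| **Perceptron algorithm:** | **Lookahead algorithm (one block):** |
|---|---|
| For $t=1,2,\dots$ | For $t=1,\dots,k$ |
| Instance: $x_t$ | Instances: $x_t,\dots,x_k$ |
| Prediction: $\hat y_t=\sigma(s_{t-1}\cdot x_t)$ | Prediction: $\hat y_t=\sigma\big(\Phi_t(s_{t-1}+x_t)-\Phi_t(s_{t-1}-x_t)\big)$ |
| Label: $y_t$ | Label: $y_t$ |
| Update: $s_t=s_{t-1}+\frac12(y_t-\hat y_t)x_t$ | Update: $s_t=s_{t-1}+\frac12(y_t-\hat y_t)x_t$ |

The two predictions coincide if $\Phi_t(s)$ is replaced by $\frac12\|s\|_2^2$. The function $\Phi$ is finite by (10), and Lemma 4 and inequality (11) below show that every $\Phi_t$ is finite.

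**Lemma 4** *For $1\le t\le k$ and all $s$,*

$$\Phi_t(s)\le\Phi_{t-1}(s)\qquad\text{and}\qquad\min\{\Phi_t(s+x_t),\Phi_t(s-x_t)\}\le\Phi_{t-1}(s).$$

*Consequently the lookahead algorithm satisfies $\Phi_t(s_t)\le\Phi_{t-1}(s_{t-1})$.*

*Proof.* For the first inequality, extend a martingale backwards by $u_{t-1}=u_t$.

For the second, let $c$ be any number below the minimum. Choose martingales $u^+$ and $u^-$ whose values at $s+x_t$ and $s-x_t$, respectively, exceed $c$. Put $a^\pm=u_t^\pm\cdot x_t$. If $a^+\le0$, the value of $u^+$ at $s$ also exceeds $c$, so $\Phi_{t-1}(s)\ge\Phi_t(s)>c$. The case $a^-\ge0$ is symmetric.

Otherwise $a^-<0<a^+$. Choose $\lambda\in(0,1)$ with $\lambda a^++(1-\lambda)a^-=0$. Start a martingale at $u_{t-1}=\lambda u_t^++(1-\lambda)u_t^-$, and let it follow $u^+$ with probability $\lambda$ and $u^-$ otherwise. Since $u_{t-1}\cdot x_t=0$, identity (4) shows that its first step contributes $\lambda a^+-(1-\lambda)a^-$. Its value at $s$ is therefore $\lambda$ times the value of $u^+$ at $s+x_t$, plus $1-\lambda$ times the value of $u^-$ at $s-x_t$. This exceeds $c$.

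Finally, $s_t$ is either $s_{t-1}$ or $s_{t-1}-\hat y_tx_t$, and the latter point attains the minimum. $\square$

Each $\Phi_t$ is convex, being a supremum of affine functions. Hence the last assertion of the lemma also holds for labels $y_t\in[-1,1]$.

## 4 Upper bounds

Fix a block and a density $\rho$ with a finite second moment. For $g$ with density $\rho$, put

$$A_\rho=4\,(\mathrm E\|g\|^2)^{1/2}\sum_{t=1}^k\tau_\rho(x_t).$$

Take a martingale $u_0,\dots,u_k$ in $\mathcal W$ and let $K=\mathrm E\,P(u_k)-P(u_0)$. Applying (10) conditionally to each step gives

$$\sum_{t=1}^k\mathrm E((u_t-u_{t-1})\cdot x_t)^2\le\sum_{t=1}^k\mathrm E\|u_t-u_{t-1}\|_*^2\le2K.$$

Since $u_0$ is constant, applying (10) to $u_k$ and using the Cauchy–Schwarz inequality gives

$$F_\rho(u_k)-F_\rho(u_0)=\sup\mathrm E[(u_k-u_0)\cdot g]\le\sqrt{2K}\,(\mathrm E\|g\|^2)^{1/2}.$$

By Theorem 3, the value of the martingale at $s$ is at most

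$$u_0\cdot s-\frac{P(u_0)}\eta+A_\rho^{1/3}\sqrt{2K}-\frac K\eta .$$

Maximizing over $u_0$ and $K$ yields

$$\Phi_0(s)\le\Phi(s)+\frac\eta2A_\rho^{2/3}. \tag{11}$$

By Lemma 4, a block thus raises $\Phi(s_t)$ by at most $\frac\eta2A_\rho^{2/3}$. We add this over the blocks and use $\Phi(0)\le0$ and $\Phi(s_T)\ge u\cdot s_T-P(u)/\eta$. This proves our general bound.

**Theorem 5** *Assume (10) and $\|x_t\|\le1$. Suppose that each block admits a density with $A_\rho\le A$. Then for all labels and every $u\in\mathcal W$, the lookahead algorithm satisfies*

$$u\cdot s_T\le\frac{P(u)}\eta+\frac\eta2\Big\lceil\frac Tk\Big\rceil A^{2/3}.\ \square$$

The density occurs only in the analysis. We first apply the theorem in the setting of the Perceptron.

**Corollary 6** *Let $\|x_t\|_2\le1$. With $\mathcal W=\mathcal R^n$, $P(u)=\frac12\|u\|_2^2$ and $\eta=1$, the lookahead algorithm satisfies*

$$\|s_T\|_2^2\le B^2:=\Big\lceil\frac Tk\Big\rceil\Big(\frac{8n}\pi\Big)^{1/3}k^{2/3}.$$

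*In particular, for $k=T$ and every $u$ with positive average margin,*

$$|\mathcal M|\le\frac{1.17\;\|u\|_2\;n^{1/6}\,T^{1/3}}{\hat\gamma_{u,\mathcal M}}.$$

*Proof.* The standard Gaussian density has $\mathrm E\|g\|_2^2=n$ and $\tau_\rho(x)=\|x\|_2/\sqrt{2\pi}$. Apply Theorem 5 with $A=k\sqrt{8n/\pi}$ and $u=s_T$. $\square$

For $k\ge n$ this gives the upper bound in (3), since $\lceil T/k\rceil\le2T/k$. For $k<n$ we use the Perceptron and (2).

The Perceptron's advantage on easy sequences can be retained. Run it until it has made $\lceil B^2\rceil$ mistakes, and then start the lookahead algorithm from the current vector. As (11) holds for every $s$, this gives $\|s_T\|_2^2\le2\min\{|\mathcal M|,\lceil B^2\rceil\}$.

There is also a form suited to kernels. Let $k=T$, work in the span of the instances, and put $C=\sum_tx_tx_t^\top$. Take for $\rho$ the centered Gaussian density with covariance $C^{1/2}$. Then $\mathrm E\|g\|_2^2=\operatorname{tr}C^{1/2}$, and (9) gives $\tau_\rho(x)^2\le x^\top C^{-1/2}x/(2\pi)$. By the Cauchy–Schwarz inequality and Theorem 5,

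$$\|s_T\|_2^3\le\sqrt{8T/\pi}\;\operatorname{tr}C^{1/2}.$$

This depends on the instances only through the eigenvalues of their Gram matrix.

We turn to the setting of normalized Winnow, where $\|x_t\|_\infty\le1$ and $P(u)=\sum_iu_i\ln(u_i/w_{1,i})$. Take² $\rho(g)=\prod_i\cos^2(\pi g_i/2)$ on $[-1,1]^n$. The coordinates of $\nabla\ln\rho(g)$ are independent, with mean zero and variance $\pi^2$. Hence (9) gives $\tau_\rho(x)\le\frac\pi2\|x\|_2\le\frac\pi2\sqrt n$. Since $\|g\|_\infty\le1$, Theorem 5 applies with $A=2\pi k\sqrt n$. For $n\ge2$, uniform $w_1$ and the best $\eta$, every probability vector $u$ satisfies

$$u\cdot s_T\le\sqrt{2\lceil T/k\rceil\ln n}\;(2\pi k\sqrt n)^{1/3}\le4\sqrt{T\ln n}\,\Big(\frac nk\Big)^{1/6}. \tag{12}$$

For $k<n$ one uses normalized Winnow itself, for which the bound of [GW98] gives $\sqrt{2T\ln n}$.

Finally, for an arbitrary norm let $\rho$ be uniform on the unit ball. The length of a chord parallel to $x$ is a concave function on the projection of the ball onto $x^\perp$. Its mean is therefore at least $1/n$ times its maximum, and the maximum is at least $2\|x\|_2$ when $\|x\|\le1$. This gives $\tau_\rho(x)\le n/2$, so Theorem 5 always applies with $A=2nk$.

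## 5 Lower bounds

Fix a randomized algorithm with predictions in $[-1,1]$. Its mean prediction $p_t=\mathrm E\hat y_t$ is a deterministic function of the instances and labels it has seen. We build the examples from the numbers $p_t$ alone, so the resulting sequence is not random.

Write $\bar s_t=\mathrm Es_t$. The label $+1$ moves $\bar s$ by $\frac{1-p_t}2x_t$, and the label $-1$ moves it by $-\frac{1+p_t}2x_t$. For a unit instance these two moves have opposite directions, and their lengths add up to one.

**Lemma 7** *For every $s\in\mathcal R^2$ and every integer $b\ge1$ there is a list of $51b^3$ unit instances with the following property. Starting from $\bar s=s$, and whatever the mean predictions are, the labels can be chosen one at a time so that $\|\bar s\|_2^2$ increases by at least $b^2/128$.*

*Proof.* Let $\Delta$ be the closed disc of radius $b$ around $2s$. Its points have norm at most $R=2\|s\|_2+b$. Their directions, modulo $\pi$, lie in an arc of length $\theta$ with $R\theta\le2\pi b$. Indeed, if $2\|s\|_2\le b$ we take $\theta=\pi$. Otherwise $R\le4\|s\|_2$ and

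$$\theta=2\arcsin\frac b{2\|s\|_2}\le\frac{\pi b}{2\|s\|_2}.$$

Cut the arc into $51b$ equal parts, and take a unit vector orthogonal to the middle direction of each part. We call these vectors a *sweep*. For every $v\in\Delta$, some $x$ in the sweep satisfies

$$|v\cdot x|\le\frac{R\theta}{102\,b}\le\frac1{16}. \tag{13}$$

The list consists of $b^2$ copies of the sweep.

To choose labels we track $v=\bar s+s$, which starts at $2s$. If $|v\cdot x|\le1/8$, choose the label with the longer move. Otherwise choose $\sigma(v\cdot x)$. A move of length $\mu$ then increases $\|v\|_2^2$ by at least $\mu/4$. In the first case $\mu\ge1/2$, and the increase is at least $\mu^2-\mu/4$. In the second case it is at least $2\mu|v\cdot x|$.

Suppose that a sweep begins with $v\in\Delta$, and let $x$ satisfy (13). Either the moves before $x$ have total length more than $1/16$, or $|v\cdot x|\le1/8$ when $x$ arrives and its move has length at least $1/2$. Either way the sweep increases $\|v\|_2^2$ by at least $1/64$.

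We now use the identity

$$\|\bar s\|_2^2-\|s\|_2^2=\tfrac12\big(\|v\|_2^2-\|2s\|_2^2\big)+\tfrac12\|v-2s\|_2^2,$$

in which both terms are nonnegative. If every sweep begins in $\Delta$, the first term is at least $b^2/128$ at the end. If some sweep begins outside $\Delta$, the second term exceeds $b^2/2$ at that moment. From then on we use the labels $\sigma(\bar s\cdot x)$ instead, which never decrease $\|\bar s\|_2$. $\square$

**Theorem 8** *Let $n\ge2$ and $1\le k\le T$. For every randomized algorithm with lookahead $k$, there are a fixed sequence of $T$ examples with $\|x_t\|_2\le1$ and a fixed unit vector $u$ such that*

$$\mathrm E[u\cdot s_T]\ge\frac1{200}\sqrt T\,\min\{1,(n/k)^{1/6}\}.$$

*Proof.* Take $d=\lfloor n/2\rfloor\ge n/3$ mutually orthogonal coordinate planes. Given the current $\bar s$, we define an *active block* of $k$ instances, filling unused positions with zero instances.

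If $k\ge51d$, put $b=\lfloor(k/(51d))^{1/3}\rfloor\ge\frac12(k/(51d))^{1/3}$. In each plane use the list of Lemma 7 for the component of $\bar s$ in that plane. The lists do not affect one another, so $\|\bar s\|_2^2$ increases by at least

$$\frac{db^2}{128}\ge\frac{d^{1/3}k^{2/3}}{512\cdot51^{2/3}}\ge\frac{n^{1/3}k^{2/3}}{11000}.$$

If $k<51d$, use $\min\{k,d\}\ge k/51$ of the planes. In each, present one unit instance orthogonal to $\bar s$ and choose the longer move. The total increase is at least $k/204$.

We alternate active blocks with blocks of $k$ zero instances, starting with an active one. An incomplete final block is filled with zeros. During an active block the algorithm sees no instance of the next active block. The latter may therefore be defined from the value of $\bar s$ reached at the end of the former.

There are $\lceil\lfloor T/k\rfloor/2\rceil\ge T/(3k)$ active blocks, so

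$$\|\bar s_T\|_2^2\ge\frac T{33000}\min\{1,(n/k)^{1/3}\}.$$

Take $u=\bar s_T/\|\bar s_T\|_2$. $\square$

This completes the proof of (3). The argument allowed predictions in $[-1,1]$, so (3) also holds for forecasters.

The construction carries over to the setting of Winnow. Let $n\ge4$, let $h$ be the power of two with $n/4<h\le n/2$, and let $H$ be an $h\times h$ Hadamard matrix. The instances of Theorem 8 in $\mathcal R^h$ have at most two nonzero coordinates. Hence $x\mapsto(Hx,-Hx,0)/\sqrt2$ maps them into $[-1,1]^n$. The largest coordinate of the image of $\bar s_T$ is $\|H\bar s_T\|_\infty/\sqrt2\ge\|\bar s_T\|_2/\sqrt2$. So for every randomized algorithm with lookahead $k$, some sequence with $\|x_t\|_\infty\le1$ and some vertex $u$ of the simplex give

$$\mathrm E[u\cdot s_T]\ge\frac1{400}\sqrt T\,\min\{1,(n/k)^{1/6}\}.$$

This matches (12), and the on-line bound for $k<n$, up to a factor $O(\sqrt{\ln n})$.

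Our upper bounds involve $T$, whereas the bound of [GW98] involves only $|\mathcal M|$. The last theorem shows that this is necessary. It also determines how long a known instance sequence must be for that bound to be tight.

**Theorem 9** *Fix $\varepsilon\in(0,1)$, and let $n\ge2$ and $m\ge1$. Call a sequence of instances in the Euclidean unit ball hard if, for every deterministic algorithm that knows the sequence, some labeling produces exactly $m$ mistakes and a unit vector $u$ with*

$$\hat\gamma_{u,\mathcal M}\ge\sqrt{(1-\varepsilon)/m}.$$

*The shortest hard sequence has length $\Theta(m+m^{3/2}/\sqrt n)$, with constants depending only on $\varepsilon$.*

*Proof.* The condition on $u$ is equivalent to $\|s_T\|_2^2\ge(1-\varepsilon)m$. A hard sequence has $T\ge m$, and Corollary 6 with $k=T$ gives

$$T\ge((1-\varepsilon)m)^{3/2}\sqrt{\pi/(8n)}.$$

Conversely, put $d=\lfloor n/2\rfloor$, $b=\lceil m/d\rceil$ and $N=\lceil\pi\sqrt{2b}/\varepsilon\rceil$. A sweep now consists of the unit vectors at angles $j\pi/N$, $0\le j<N$, in one of $d$ orthogonal planes. Use $m$ sweeps, with at most $b$ in each plane. In each sweep, contradict the prediction on the first instance with $|s\cdot x|\le\varepsilon/2$, and agree with all other predictions.

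Each mistake increases the squared norm of the component of $s$ in its plane by an amount in $[1-\varepsilon,1+\varepsilon]$. That component therefore always has norm at most $\sqrt{2b}$. Since $s$ does not move before the mistake, every sweep contains an instance with $|s\cdot x|\le\pi\sqrt{2b}/(2N)\le\varepsilon/2$. Hence there are exactly $m$ mistakes and $\|s_T\|_2^2\ge(1-\varepsilon)m$. The length is $mN=O((m+m^{3/2}/\sqrt n)/\varepsilon)$. $\square$

**Conclusions:** In the Euclidean setting, (3) determines the effect of lookahead on the total margin up to an absolute constant. We leave two questions open. One is whether the upper bound can be attained in time polynomial in $n$ and $T$. The other is whether the factor $\sqrt{\ln n}$ in (12) is needed when $k\ge n$.

## Footnotes

¹ Vovk also proves a lower bound valid on every instance sequence. In our notation it reads $\|s_T\|_2^2\ge\frac14\sum_t(1-\hat y_t^2)\|x_t\|_2^2$. It vanishes for binary predictions, so it does not conflict with (3).

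² Densities on a convex body with small Fisher information or small directional variation are used for vector balancing in [SV26, GFL26]. Our choice of $\rho$ borrows this idea, but uses none of their results.
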